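\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill$\square$}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\dvar}{d_{\mathtt{var}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Oblivious Transfer Capacity with a Rate-Limited Receiver:
A Square-Root Law and the Low-Noise Limit of the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how much the receiver must communicate in order to realize string
oblivious transfer (OT) from a noisy channel against the passive adversary.
Recent constructions for the binary symmetric channel (BSC) rely on
interaction, but the standard upper bounds do not depend on its amount.
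We allow the receiver $r$ bits per channel use, and restrict neither the
sender's communication nor the number of rounds. For the BSC with crossover
probability $q$, we show that the OT capacity is $(1+o(1))h(q)\tau(r/q)$ as
$q\to0$, uniformly in $r>0$, where $h$ is the binary entropy function and
$\tau(\gamma)=1-2h^{-1}(1-\min\{\gamma,1\})$. Thus, in the low-noise limit,
one bit from the receiver per channel error is necessary and sufficient to
attain the unconstrained capacity to first order. For every discrete
memoryless channel with positive OT capacity, we show that the capacity is of
order $\sqrt r$ as $r\to0$. For the BSC, we determine it up to an absolute
constant factor for all $q$ and $r$, and the coefficient of $\sqrt r$ is
governed by the channel dispersion. As a consequence, for fixed $q$, the
polarization lower bound of Suda and Watanabe tends to zero as the
polarization block grows.
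\end{abstract}

\section{Introduction} \label{section:introduction}

Oblivious transfer (OT) suffices for the secure computation of any two-party
function \cite{Kilian88}, and a noisy channel suffices for OT with
information-theoretic security \cite{CreKil88}. The efficiency of the latter
reduction is measured by the OT capacity of Nascimento and Winter
\cite{NasWin08}. For the passive adversary, Ahlswede and Csisz\'ar
\cite{AhlCsi13} gave a protocol for generalized erasure channels (GECs) and a
general upper bound, which Rao and Prabhakaran \cite{RaoPra14} later improved.

For the binary symmetric channel (BSC) with crossover probability $q$, recent
progress has come from interaction. Suda, Watanabe, and Yamaguchi
\cite{SudWatYam24} emulated erasures over several rounds. Suda and Watanabe
\cite{SudWat25} combined this recursion with polarization and interactive key
agreement, and proved that the slope of the OT capacity at $q=0$ is unbounded.
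The upper bound $h(q)$ is now known to be tight to first order as $q\to0$.
Koyama and Watanabe \cite{KoyWat26} attained the rate
$h(2q(1-q))-h(q)=h(q)-2q+o(q)$ by reverse reconciliation, and they report that
Mergen \cite{Mergen26} independently attained $h(q)-O(q)$ by interactive
parity checks.

These protocols ask very different amounts of the receiver. In
\cite{SudWat25}, the receiver sends one short label per polarization block.
In \cite{KoyWat26}, as the protocol is described, the receiver sends more than
one bit per channel use. The upper bounds in \cite{AhlCsi13,RaoPra14} do not
distinguish between the two situations. In particular, they do not tell us
whether longer polarization blocks, or better codes, could approach the
capacity.

In this paper, we limit the receiver to $r$ bits per channel use and bound the
resulting OT capacity from both sides. Our main result
(Theorem~\ref{theorem:low-noise}) is that the capacity of the BSC satisfies
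\begin{align} \label{eq:main}
\COT(q,r)=(1+o(1))\,h(q)\,\tau(r/q)
\end{align}
as $q\to0$, uniformly in $r>0$. Here
$\tau(\gamma)=1-2h^{-1}(1-\min\{\gamma,1\})$, and $h^{-1}$ takes values in
$[0,\frac12]$. To attain the rate $(1-o(1))h(q)$, the receiver therefore needs
asymptotically one bit per channel error, and no more. The formula also
determines how much interaction the unbounded slope of \cite{SudWat25}
requires.

For any fixed channel with positive OT capacity, we show that the capacity is
of order $\sqrt r$ as $r\to0$. For the BSC with dispersion $V(q)$, it lies
asymptotically between $0.47$ and $1$ times $\sqrt{(2\ln2)V(q)r}$
(Theorem~\ref{theorem:square-root}). Our upper bound implies that, for fixed
$q$, polarization with block length $N$ yields a rate
$O(\sqrt{(\log N)/N})$, whichever generator matrix is used.

The idea of the lower bound is that the receiver need not separate the erasures
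from the non-erasures. It is enough to split the indices into two halves with
different erasure densities. A difference of order $\theta$ gives a key rate of
order $\theta$, whereas describing the split costs only order $\theta^2$. We
select the split with the likelihood encoder \cite{Cuff13,SonCufPoo16}, which
also conceals the receiver's choice. Applied to the first polarization round of
\cite{SudWat25}, this attains \eqref{eq:main}.

The idea of the upper bound is to attach two executions of the protocol, one
for each choice of the receiver, to the same view of the sender. If the
receiver sends $k$ bits, then in each execution the channel output is within
divergence about $k$ of its nominal distribution. We pass from one output to
the other one coordinate at a time, using the telescoping identity familiar
from wiretap converses \cite{CsiKor11}.

The principle that a divergence $k$ changes an $n$-letter entropy by
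$O(\sqrt{nk})$ goes back to Marton's transportation inequality \cite{Marton86}
and its use by Polyanskiy and Wu \cite{PolWu16}; the sharp constants in
\eqref{eq:main} require us to treat both keys and both executions together.
The closest cryptographic work concerns a silent receiver. Garg et al.\
\cite{GIKOS15} showed that OT with a random choice cannot be realized by
one-way communication over an erasure channel. Agrawal et al.\ \cite{AIKNPPR21}
circumvented this for computationally bounded receivers by using
anti-concentration and ideal obfuscation. We are not aware of an earlier upper
bound on the OT capacity in terms of the receiver's communication rate.

\section{Problem Formulation} \label{section:problem}

Our notation is mostly that of \cite{SudWat25}. The base of $\log$ is $2$, and
$\ln$ is the natural logarithm. We write $D(\cdot\|\cdot)$ for the divergence,
$d(\cdot\|\cdot)$ for the binary divergence, and $\dvar$ for the variational
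distance. For real $z$, let $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets
${\cal X}$ and ${\cal Y}$. The sender ${\cal P}_1$ holds uniform strings
$K_0,K_1\in\{0,1\}^l$ and the receiver ${\cal P}_2$ holds a uniform bit $B$.
These inputs and the parties' private randomness are mutually independent.
The sender uses $W$ $n$ times, with inputs $X^n$ and outputs $Y^n$. Before,
between, and after these uses, the parties may exchange noiseless messages,
whose collection is $\Pi$. The channel inputs may depend on earlier messages,
and the schedule is determined by the messages exchanged so far. All variables
in a protocol take finitely many values. Finally, ${\cal P}_2$ outputs
$\hat K=\hat K(Y^n,\Pi,B)$.

With $\overline B=B\oplus1$, we call the protocol a $\delta$-secure OT of
length $l$ (against the passive adversary) if
\begin{align}
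\Pr(\hat K\ne K_B)&\le\delta, \label{eq:correct}\\
\dvar(P_{K_{\overline B}Y^n\Pi B},P_{K_{\overline B}}\times P_{Y^n\Pi B})
 &\le\delta, \label{eq:security-1}\\
\dvar(P_{BK_0K_1X^n\Pi},P_B\times P_{K_0K_1X^n\Pi})
 &\le\delta. \label{eq:security-2}
\end{align}
We say that \emph{the receiver sends at most $k$ bits} if the tuple $M$ of all
messages of ${\cal P}_2$ takes at most $2^k$ values.

For $r>0$, let $\COT(W,r)$ be the supremum of the rates $R$ such that, for
every $\delta>0$ and all large $n$, there is a $\delta$-secure OT of length
$l\ge nR$ in which the receiver sends at most $nr$ bits. Without the last
condition, this is the usual OT capacity. For the BSC we write $\COT(q,r)$,
and by symmetry we assume $0<q<\frac12$ throughout. The upper bound in
\cite[Th.~1]{AhlCsi13} gives
\begin{align} \label{eq:AC}
\COT(q,r)\le\min\{h(q),1-h(q)\}.
\end{align}
The dispersion of the BSC \cite{PolPooVer10} is
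$V(q):=q(1-q)\log^2\frac{1-q}{q}$.

For $0\le t\le1$, let
\begin{align*}
\varphi(t):=1-h\Big(\frac{1-t}{2}\Big)
=\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},
\end{align*}
so that $\tau(\gamma)=\varphi^{-1}(\min\{\gamma,1\})$. The series shows that
$\varphi(ct)\le c^2\varphi(t)$ for $0\le c\le1$, and that
\begin{align} \label{eq:tau}
\min\{1,\sqrt\gamma\}\le\tau(\gamma)\le\sqrt{(2\ln2)\gamma}.
\end{align}
The ratio of the last two quantities tends to $1$ as $\gamma\downarrow0$.
For $0<p<1$ and $0\le\theta\le\min\{p,1-p\}$, let
\begin{align}
J_p(\theta)&:=\tfrac12d(p+\theta\|p)+\tfrac12d(p-\theta\|p) \nonumber\\
&=p\,\varphi\Big(\frac\theta p\Big)
 +(1-p)\,\varphi\Big(\frac\theta{1-p}\Big). \label{eq:J}
\end{align}

\section{Review of Standard Protocol for GEC} \label{section:GEC}

In a GEC with erasure probability $0<p<1$, the output alphabet is split into a
non-erasure set ${\cal Y}_0$ and an erasure set ${\cal Y}_1$. Independently of
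the input, the channel acts as $W_0:{\cal X}\to{\cal Y}_0$ with probability
$1-p$ and as $W_1:{\cal X}\to{\cal Y}_1$ with probability $p$. Fix an input
$\tilde X$, let $\tilde Y_b$ be the corresponding output of $W_b$, and put
\begin{align*}
H_b:=H(\tilde X|\tilde Y_b),\qquad \Gamma:=H_1-H_0.
\end{align*}
We call $\Gamma$ the \emph{gap} of the GEC.

We use two standard facts about an i.i.d.\ pair $(X^m,Y^m)$ as $m\to\infty$,
with a fixed margin $\Delta>0$ \cite[Chapters 6 and 7]{TyaWat23}.

\paragraph*{Information Reconciliation}
If $G$ is drawn from a universal hash family with
$\kappa\ge m(H(X|Y)+\Delta)$ output bits, then $X^m$ can be recovered from
$(Y^m,G,G(X^m))$ with vanishing error probability.

\paragraph*{Privacy Amplification}
Let $G$ be an independently drawn function with $\kappa$ output bits. If $F$ is
drawn independently from a universal hash family with at most
$m(H(X|Y)-\Delta)-\kappa$ output bits, then $F(X^m)$ is asymptotically uniform
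and independent of $(Y^m,F,G,G(X^m))$ in variational distance.

\paragraph*{Standard Protocol}
In the protocol of \cite{AhlCsi13}, ${\cal P}_2$ announces two index sets
${\cal I}_0,{\cal I}_1$ of equal size, with only non-erasures in ${\cal I}_B$
and only erasures in ${\cal I}_{\overline B}$. The two facts above turn
$X_{{\cal I}_0}$ and $X_{{\cal I}_1}$ into one-time pads for $K_0$ and $K_1$,
of which ${\cal P}_2$ learns one. For $p\le\frac12$, the rate is $p\Gamma$.

\paragraph*{Erasure Emulation}
We say that $N$ uses of $W$ emulate a GEC if $W^N$, restricted to a subset of
its inputs, is a GEC. For the BSC, let $\tilde X$ be uniform on the kernel of a
binary matrix $\mathsf H$, let $E\in\{0,1\}^N$ be the noise, and let
$S=\mathsf HE$. The receiver can compute $S$ from the output. Since $S$ is
independent of $\tilde X$, a partition of the possible syndromes into nonempty
sets ${\cal S}_0,{\cal S}_1$ defines a GEC. Given $S$, the output is uniform on
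a coset and independent of $E$. Hence
\begin{align} \label{eq:coset}
p=\Pr(S\in{\cal S}_1),\qquad H_b=H(E|S,S\in{\cal S}_b).
\end{align}
The first polarization round of \cite{SudWat25} is the case
$\mathsf H=(1,\ldots,1)$ and ${\cal S}_1=\{1\}$.

\section{Lower Bound by Quantization} \label{section:lower}

Consider first the binary erasure channel with $p=\frac12$. Suppose that
${\cal P}_2$ describes the erasure pattern only up to Hamming distortion
$\frac12-\theta$, which takes $\varphi(2\theta)$ bits per index. The
description splits the indices into two halves with erasure densities
$\frac12\pm\theta$. The equivocations of the halves differ by about $n\theta$
bits, and this difference can be turned into OT.

For $n$ uses of a general GEC, fix $0<\theta\le\min\{p,1-p\}$ and a small
$\Delta>0$. Let $\Psi$ be the binary channel with $\Psi(1|0)=p-\theta$ and
$\Psi(1|1)=p+\theta$. Put $H_\pm:=H_0+(p\pm\theta)\Gamma$ and
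\begin{align*}
k&:=\lceil n(J_p(\theta)+\Delta)\rceil, &
m&:=\lfloor n(\tfrac12-\Delta)\rfloor,\\
\kappa&:=\lceil m(H_-+\Delta)\rceil, &
l&:=\lfloor m(H_+-\Delta)\rfloor-\kappa.
\end{align*}
For $v\in\{0,1\}^n$, we write $v\oplus B$ for the result of adding $B$ to every
coordinate.

\medskip
\noindent\textbf{Protocol 1: Quantized Protocol for GEC}
\begin{enumerate}
\item ${\cal P}_1$ transmits i.i.d.\ copies $X^n$ of $\tilde X$. It also
publishes a codebook ${\cal C}$ of independent uniform vectors
$v(1),\ldots,v(2^k)\in\{0,1\}^n$.

\item ${\cal P}_2$ sets $Z_i=\mathbf 1[Y_i\in{\cal Y}_1]$. It draws $M=j$ with
probability proportional to $\Psi^n(Z^n|v(j)\oplus B)$, or uniformly if all
these numbers vanish, and sends $M$.

\item For $b=0,1$, the set ${\cal I}_b$ consists of the first $m$ indices with
$v_i(M)=b$. If there are too few, the parties abort.

\item ${\cal P}_1$ draws universal hash functions $F$ and $G$ with $l$ and
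$\kappa$ output bits. It sends $F$, $G$, and, for $b=0,1$, the values
$G(X_{{\cal I}_b})$ and $K_b\oplus F(X_{{\cal I}_b})$.

\item ${\cal P}_2$ decodes $X_{{\cal I}_B}$ and removes the pad from $K_B$.
\end{enumerate}
\medskip

\begin{proposition} \label{proposition:quantized}
Suppose that $N$ uses of $W$ emulate a GEC with erasure probability $0<p<1$ and
gap $\Gamma>0$. If $0<\theta\le\min\{p,1-p\}$ and $J_p(\theta)\le Nr$, then
$\COT(W,r)\ge\theta\Gamma/N$. In particular, with $\sigma:=p(1-p)$,
\begin{align} \label{eq:quantized}
\COT(W,r)\ge\frac{\sigma\Gamma}{N}\,\tau\Big(\frac{Nr}{\sigma}\Big).
\end{align}
\end{proposition}

\begin{IEEEproof}
We compare Protocol 1 with an ideal experiment. There, $M$ is uniform and
independent of $({\cal C},B)$, and $Z^n$ is drawn from
$\Psi^n(\cdot|v(M)\oplus B)$. Then $X^n$ is drawn independently, $Y_i$ is drawn
from $W_{Z_i}(\cdot|X_i)$, and Steps 3--5 are run.

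By Bayes' rule, the two experiments have the same conditional distribution
given $({\cal C},B,Z^n)$. Their variational distance is therefore
\begin{align*}
\Ex\,\dvar\Big(2^{-k}\sum_j\Psi^n(\cdot|v(j)\oplus B),\
\mathrm{Bern}(p)^n\Big).
\end{align*}
For a uniform input, $\Psi$ has output distribution $\mathrm{Bern}(p)$ and
mutual information $J_p(\theta)$. The soft covering lemma \cite{Wyner75,Cuff13}
states that such an expectation tends to $0$ when the rate of the random
codebook exceeds the mutual information by a fixed margin. It thus suffices to
verify \eqref{eq:correct}--\eqref{eq:security-2} in the ideal experiment.

There, the view of ${\cal P}_1$ is a function of
$(K_0,K_1,X^n,{\cal C},M,F,G)$, which is independent of $B$. The vector $v(M)$
is uniform, so the probability of aborting vanishes. Given $({\cal C},M,B)$,
the pairs $(X_i,Y_i)$ are independent. On ${\cal I}_B$ they are identically
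distributed with erasure probability $p-\theta$ and equivocation $H_-$. On
${\cal I}_{\overline B}$ the corresponding values are $p+\theta$ and $H_+$.
Information reconciliation gives \eqref{eq:correct}, and privacy amplification
gives \eqref{eq:security-1}.

We have $l/n\to(1-2\Delta)(\theta\Gamma-\Delta)$. Letting $\Delta\to0$ proves
the first claim when $J_p(\theta)<Nr$. The case of equality follows because
$J_p$ is strictly increasing. Finally, for $0\le t\le1$, \eqref{eq:J} gives
\begin{align*}
J_p(\sigma t)\le\big(p(1-p)^2+(1-p)p^2\big)\varphi(t)=\sigma\varphi(t).
\end{align*}
Taking $t=\tau(Nr/\sigma)$ yields \eqref{eq:quantized}.
\end{IEEEproof}

We apply \eqref{eq:quantized} to two emulations from the BSC.

\paragraph*{One Parity Check}
Take $\mathsf H=(1,\ldots,1)$ and ${\cal S}_1=\{1\}$, with $Nq\le\frac12$. Then
\begin{align*}
Nq(1-Nq)\le Nq(1-q)^{N-1}\le p\le Nq.
\end{align*}
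The $N$ unit vectors are equally likely, and they are the most likely noise
patterns of odd weight. Hence $H_1\ge\log N$. Given that the weight is even,
each coordinate of $E$ is $1$ with probability at most
$q\cdot Nq/(1-p)\le2Nq^2$. Hence $H_0\le Nh(2Nq^2)$. Since
$Nq(1-Nq)^2\le\sigma\le Nq$, we obtain
\begin{align*}
\COT(q,r)\ge(1-Nq)^2q\big(\log N-Nh(2Nq^2)\big)\tau(r/q).
\end{align*}
Now choose $N=\lceil1/(q\log\frac1q)\rceil$ and let $q\to0$. Then $Nq\to0$,
$q\log N=(1+o(1))h(q)$, and
\begin{align*}
Nh(2Nq^2)\le2(Nq)^2\log\frac{e}{2Nq^2}\to0.
\end{align*}
Consequently,
\begin{align} \label{eq:lower-low-noise}
\COT(q,r)\ge(1-o(1))\,h(q)\,\tau(r/q),
\end{align}
where the $o(1)$ term does not depend on $r$.

\paragraph*{A Code at Capacity}
For fixed $q$, we instead use a code whose rate is within $O(N^{-1/2})$ of the
Shannon capacity, and regard a decoding failure as an erasure. The resulting
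GEC is described by the next proposition, which is proved in
Appendix~\ref{appendix:threshold}.

\begin{proposition} \label{proposition:threshold}
Fix $0<q<\frac12$ and a real $t$, and let $\zeta$ be a standard Gaussian
variable. For all large $N$, one can emulate a GEC from $N$ uses of the BSC so
that, as $N\to\infty$,
\begin{align*}
p\to\Pr(\zeta>t),\qquad
\liminf\frac{\Gamma}{\sqrt{NV(q)}}\ge\Ex[\zeta-t\mid\zeta>t].
\end{align*}
\end{proposition}

\section{Upper Bound by Interpolation} \label{section:upper}

We now consider arbitrary protocols. The first step is a single-letter bound
that holds for every DMC and every $n$.

\begin{lemma} \label{lemma:single-letter}
Suppose that a $\delta$-secure OT of length $l$, with $\delta<\frac1{10}$, uses
$W$ $n$ times, and that the receiver sends at most $k$ bits. Put
\begin{align*}
r':=\frac{k}{n(1-2\delta)},\qquad R':=\frac{(1-10\delta)l-2}{n}.
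\end{align*}
Then there are random variables $(T,Y_0,Y_1)$ and functions $X,U_0,U_1$ of $T$
such that the random distributions
\begin{align*}
P_b:=P_{Y_b|T}(\cdot|T),\qquad Q_j:=\Ex[W(\cdot|X)\mid U_j]
\end{align*}
satisfy, for $b=0,1$,
\begin{align}
&\Ex D(P_b\|W(\cdot|X))\le r', \label{eq:sl-div}\\
&\dvar(P_{XY_b},P_XW)\le4\delta, \label{eq:sl-marginal}\\
&R'\le\frac12\Ex\sum_y\big(P_0(y)-P_1(y)\big)\log\frac{Q_0(y)}{Q_1(y)}+r'.
\label{eq:sl-rate}
\end{align}
Here $P_XW$ is the joint distribution of the input and output of $W$, and the
sum is over $y$ with $W(y|X)>0$.
\end{lemma}

\begin{IEEEproof}
Let $A:=(K_0,K_1,X^n,\Pi)$. We proceed in four steps.

\emph{Step 1: The divergence is at most $k$.}
Let $\Omega$ consist of $K_0$, $K_1$, and the sender's private randomness. Then
$A$ is a function of $(\Omega,M)$. Given $\Omega=\omega$ and $B=b$, the
probability of $\{Y^n=y^n,M=j\}$ is $W^n(y^n|x^n(\omega,j))$ times the
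probability that the receiver's randomness produces the messages $j$. Hence
\begin{align*}
P_{Y^n|\Omega MB}(y^n|\omega,j,b)
\le\frac{W^n(y^n|x^n(\omega,j))}{P_{M|\Omega B}(j|\omega,b)}.
\end{align*}
We take logarithms and expectations, and use $H(M|\Omega,B=b)\le k$. By
convexity of the divergence, we may then replace the conditioning on
$(\Omega,M)$ by conditioning on $A$. This gives
\begin{align} \label{eq:div-k}
\Ex\big[D(P_{Y^n|A,B=b}\|W^n(\cdot|X^n))\,\big|\,B=b\big]\le k.
\end{align}

\emph{Step 2: Two executions with the same $A$.}
Let $\mu_b:=P_{A|B=b}$ and $\alpha:=1-\dvar(\mu_0,\mu_1)$. By
\eqref{eq:security-2}, $\alpha\ge1-2\delta$. From now on, draw $A$ from
$\mu:=\min\{\mu_0,\mu_1\}/\alpha$. Given $A$, draw $\bY_0$ and $\bY_1$
independently, where $\bY_b=(Y_{b,1},\ldots,Y_{b,n})$ has distribution
$P_{Y^n|A,B=b}$.

Since $\mu\le\mu_b/\alpha$, \eqref{eq:div-k} gives
\begin{align} \label{eq:div-new}
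\Ex D(P_{\bY_b|A}\|W^n(\cdot|X^n))\le nr'.
\end{align}
Since $\dvar(\mu,\mu_b)\le1-\alpha$, the distribution of $(A,\bY_b)$ is within
$2\delta$ of $P_{AY^n|B=b}$.

Conditioned on $B=b$, the requirements \eqref{eq:correct} and
\eqref{eq:security-1} hold with $2\delta$ in place of $\delta$. Thus $K_b$ can
be decoded from $(\bY_b,\Pi)$ with error probability at most $4\delta$.
Likewise, the distribution of $(K_{\overline b},\bY_b,\Pi)$ is within $6\delta$
of the product of the uniform distribution and $P_{\bY_b\Pi}$. By a maximal
coupling, $K_{\overline b}$ agrees, with probability at least $1-6\delta$, with
a uniform string independent of $(\bY_b,\Pi)$. Fano's inequality now gives
\begin{align*}
H(K_b|\bY_b,\Pi)&\le1+4\delta l,\\
H(K_{\overline b}|\bY_b,\Pi)&\ge l-1-6\delta l.
\end{align*}
Subtracting, summing over $b$, and using the chain rule, we get
\begin{align} \label{eq:four-entropies}
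2nR'\le\Xi_1-\Xi_0,
\end{align}
where $\Xi_j:=H(\bY_0|K_j,\Pi)-H(\bY_1|K_j,\Pi)$.

\emph{Step 3: Interpolation.}
For $1\le i\le n$, let
\begin{align*}
O_i:=(Y_{0,1},\ldots,Y_{0,i-1},Y_{1,i+1},\ldots,Y_{1,n}).
\end{align*}
Let $I$ be an independent uniform index, and set
\begin{align*}
T&:=(I,A,O_I), & U_j&:=(I,K_j,\Pi,O_I),\\
X&:=X_I, & Y_b&:=Y_{b,I}.
\end{align*}
Replacing the coordinates of $\bY_1$ by those of $\bY_0$ one at a time gives a
telescoping sum, namely
\begin{align} \label{eq:telescope}
\Xi_j=n\big(H(Y_0|U_j)-H(Y_1|U_j)\big).
\end{align}

Next, expand \eqref{eq:div-new} by the chain rule, in increasing order of the
coordinates for $b=0$ and in decreasing order for $b=1$. Since $\bY_0$ and
$\bY_1$ are independent given $A$, the result is \eqref{eq:sl-div}.

The distribution of $(X_i,Y_{b,i})$ is within $2\delta$ of $P_{X_i|B=b}W$, and
that of $X_i$ is within $2\delta$ of $P_{X_i|B=b}$. Averaging over $i$ gives
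\eqref{eq:sl-marginal}.

\emph{Step 4: Linearization.}
Let $e_{bj}:=\Ex D(P_{Y_b|U_j}\|Q_j)$. By convexity and \eqref{eq:sl-div},
$0\le e_{bj}\le r'$. Moreover,
\begin{align*}
H(Y_b|U_j)=-\Ex\sum_yP_b(y)\log Q_j(y)-e_{bj}.
\end{align*}
By \eqref{eq:telescope}, $(\Xi_1-\Xi_0)/n$ therefore equals the expectation in
\eqref{eq:sl-rate} plus $e_{00}+e_{11}-e_{01}-e_{10}$. The latter is at most
$2r'$, so \eqref{eq:four-entropies} gives \eqref{eq:sl-rate}.
\end{IEEEproof}

For the BSC, the expectation in \eqref{eq:sl-rate} is a correlation between two
quantities. One is the difference between the crossover probabilities of a
coordinate in the two executions. The other is the difference between the
log-likelihood ratios for that coordinate obtained from $K_1$ and from $K_0$.
Estimating this correlation leads to the following bounds, which are proved in
Appendix~\ref{appendix:upper}.

\begin{theorem} \label{theorem:upper}
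For every DMC $W$ with smallest positive entry $w$, and every $r>0$,
\begin{align} \label{eq:upper-general}
\COT(W,r)\le\Big(\log\frac1w+3\sqrt{|{\cal X}|}\Big)\sqrt{(2\ln2)r}+r.
\end{align}
For the BSC with $0<q<\frac12$ and $L:=\ln\frac{1-q}q$,
\begin{align}
\COT(q,r)&\le\sqrt{(2\ln2)V(q)r}+\Big(1+\frac{2L}3\Big)r,
\label{eq:upper-dispersion}\\
\COT(q,r)&\le q\,\tau\Big(\frac rq\Big)\log\frac{1-q}q+2r+q\log e.
\label{eq:upper-low-noise}
\end{align}
\end{theorem}

\section{Tightness of the Bounds} \label{section:tightness}

Our lower and upper bounds agree to first order in the low-noise limit, over
the whole range of $r$.

\begin{theorem} \label{theorem:low-noise}
For the BSC,
\begin{align*}
\lim_{q\downarrow0}\ \sup_{r>0}
\bigg|\frac{\COT(q,r)}{h(q)\,\tau(r/q)}-1\bigg|=0.
\end{align*}
\end{theorem}

\begin{IEEEproof}
In view of \eqref{eq:lower-low-noise}, it remains to bound the ratio from
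above. Let $\gamma=r/q$ and $\ell=\log\frac1q\ge2$. Note that $h(q)\ge q\ell$,
$V(q)\le q\ell^2$, and $1+2L/3\le\ell$.

If $\gamma\ge1$, the ratio is at most $1$ by \eqref{eq:AC}. If
$1/\ell\le\gamma\le1$, then \eqref{eq:upper-low-noise} and \eqref{eq:tau} bound
it by
\begin{align*}
1+\frac{2+\log e}{\ell\,\tau(\gamma)}\le1+\frac4{\sqrt\ell}.
\end{align*}
If $\gamma\le1/\ell$, then \eqref{eq:upper-dispersion} bounds it by
$(\sqrt{(2\ln2)\gamma}+\gamma)/\tau(\gamma)$. This tends to $1$ uniformly in
$\gamma\le1/\ell$ as $\ell\to\infty$.
\end{IEEEproof}

The lower bound uses a single message from the receiver, while the upper bound
allows any number of rounds. Thus, to first order at low noise, only the number
of bits sent by the receiver matters. Since $\tau$ is continuous and equals $1$
exactly on $[1,\infty)$, Theorem~\ref{theorem:low-noise} and \eqref{eq:tau}
give two thresholds.

\begin{corollary} \label{corollary:thresholds}
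Let $r(q)>0$ be arbitrary, and let $q\downarrow0$.
\begin{enumerate}
\item $\COT(q,r(q))/h(q)\to1$ if and only if $\liminf r(q)/q\ge1$.
\item $\COT(q,r(q))/q\to\infty$ if and only if
$\frac{r(q)}q\log^2\frac1q\to\infty$.
\end{enumerate}
\end{corollary}

The second statement says that the unbounded slope of \cite{SudWat25} survives
exactly when the receiver sends $\omega(1/\log^2\frac1q)$ bits per channel
error.

We next drop the assumption of low noise. The following theorem is proved in
Appendix~\ref{appendix:square-root}. The hypothesis of its first part is the
necessary and sufficient condition for a positive OT capacity given in
\cite{AhlCsi13}.

\begin{theorem} \label{theorem:square-root}
\begin{enumerate}
\item Suppose that a DMC $W$ has two inputs whose output distributions are
different and have intersecting supports. Then $\COT(W,r)=\Theta(\sqrt r)$ as
$r\downarrow0$.

\item For fixed $0<q<\frac12$, the lower and upper limits of
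\begin{align*}
\frac{\COT(q,r)}{\sqrt{(2\ln2)V(q)r}}
\end{align*}
as $r\downarrow0$ lie in $[0.47,1]$. Both limits tend to $1$ as
$q\downarrow0$.

\item There are absolute constants $c_1,c_2>0$ such that, for all
$0<q<\frac12$ and $r>0$,
\begin{align*}
c_1\le\frac{\COT(q,r)}{\min\{\sqrt{V(q)r},\,h(q),\,1-h(q)\}}\le c_2.
\end{align*}
\end{enumerate}
\end{theorem}

\paragraph*{Limitation of Polarization}
The protocol in \cite[Sec.~IV]{SudWat25} runs at most $N-1$ rounds on blocks of
length $N$. In each round, a remaining block is placed in ${\cal I}_0$, placed
in ${\cal I}_1$, left unused, or passed to the next round. Apart from the round
of a possible abort, the receiver's messages are therefore determined by one of
at most $3(N-1)+1$ labels per block. For large $n$, the receiver sends at most
$\frac nN\log(3N)$ bits. This count does not involve the generator matrix, so
\eqref{eq:upper-dispersion} gives the following.

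\begin{corollary} \label{corollary:polarization}
With block length $N$, the rate of the protocol in \cite[Sec.~IV]{SudWat25} is
at most
\begin{align*}
\sqrt{\frac{2V(q)\ln(3N)}N}+\Big(1+\frac{2L}3\Big)\frac{\log(3N)}N,
\end{align*}
even if the polar matrix is replaced by any other invertible binary matrix. In
particular, for fixed $q$, the lower bound \cite[Eq.~(11)]{SudWat25} tends to
$0$ as $N\to\infty$.
\end{corollary}

By the same argument, the rate still tends to $0$ if the receiver sends $o(N)$
further bits per block, for instance for interactive key agreement as in
\cite[Sec.~V]{SudWat25}.

\section{Discussions} \label{section:discussion}

We determined the first-order trade-off between the OT rate and the receiver's
communication for the low-noise BSC, and the order of this trade-off for every
BSC. A single parity check on blocks of length slightly below $1/q$, followed
by a quantized description of the erasures, is first-order optimal at low
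noise. For fixed $q$, in contrast, arbitrarily long blocks are useful only if
the receiver's communication grows linearly with the block length.

Several questions remain. We do not determine the unconstrained OT capacity of
the BSC, and Theorem~\ref{theorem:low-noise} does not address the second-order
term studied in \cite{KoyWat26,Mergen26}. For fixed $q$, we determine the
coefficient of $\sqrt r$ only within the factor in
Theorem~\ref{theorem:square-root}. The proof of
Lemma~\ref{lemma:single-letter} would remain valid if $M$ were chosen with
knowledge of the noise, so a sharper bound might exploit the receiver's
ignorance of it. Finally, Protocol 1 uses an exponentially large codebook, and
it conceals $B$ statistically rather than perfectly. An efficient version would
be of interest.

\appendix

\subsection{Proof of Proposition \ref{proposition:threshold}}
\label{appendix:threshold}

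Let $\imath(e):=-\log P_E(e)$. The variable $\imath(E)$ is a sum of $N$ i.i.d.\
terms, and it has mean $Nh(q)$ and variance $NV(q)$. Put
\begin{align*}
s&:=\big\lceil Nh(q)+t\sqrt{NV(q)}\big\rceil,\\
{\cal G}&:=\{e:\imath(e)\le s-N^{1/4}\},
\end{align*}
and $\eta:=2^{-N^{1/4}}$. Then $|{\cal G}|\le\eta2^s$.

Say that a collision occurs if some $e\in{\cal G}\setminus\{E\}$ has
$\mathsf He=\mathsf HE$. For a uniformly random $s\times N$ matrix $\mathsf H$,
a collision has probability at most $\eta$. Fix a matrix for which this bound
holds, and use \eqref{eq:coset} with ${\cal S}_0:=\mathsf H{\cal G}$.

If there is no collision, then $S\in{\cal S}_0$ holds exactly when
$E\in{\cal G}$, and in that case $E$ is the only element of ${\cal G}$ with
syndrome $S$. The central limit theorem thus gives $p\to\Pr(\zeta>t)$, and
Fano's inequality gives
\begin{align*}
H_0\le1+\frac{N\eta}{1-p}=O(1).
\end{align*}

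Let $\jmath(S):=-\log P_S(S)$. Since $S$ is a function of $E$, we have
$\imath(E)\ge\jmath(S)$, and hence
\begin{align*}
\imath(E)-\jmath(S)\ge(\imath(E)-s)^+-(\jmath(S)-s)^+.
\end{align*}
Also, $\Ex(\jmath(S)-s)^+\le\Ex\,2^{\jmath(S)-s}\le1$. Therefore
\begin{align*}
H(E|S)&\ge\Ex(\imath(E)-s)^+-1\\
&=\sqrt{NV(q)}\,\big(\Ex(\zeta-t)^++o(1)\big).
\end{align*}
The last step uses the central limit theorem and uniform integrability, which
follows from the bounded second moment. Since $H(E|S)=H_0+p\Gamma$, the claim
follows. \qed

\subsection{Proof of Theorem \ref{theorem:upper}} \label{appendix:upper}

Let $R$ be achievable with receiver's rate $r$. We apply
Lemma~\ref{lemma:single-letter} with $k=nr$ along a sequence of protocols with
$\delta\to0$ and $n\to\infty$. Then $r'\to r$ and $\liminf R'\ge R$, so it
suffices to bound $R'$.

\paragraph*{Proof of \eqref{eq:upper-general}}
Let $\imath_j:=-\log P_{X|U_j}(X|U_j)$. If $W(y|X)>0$, then
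$w2^{-\imath_j}\le Q_j(y)\le1$, and so
\begin{align*}
\Big|\log\frac{Q_0(y)}{Q_1(y)}\Big|\le\log\frac1w+\imath_0+\imath_1.
\end{align*}
Since $a\log^2a\le2$ on $(0,1]$, we have $\Ex\,\imath_j^2\le2|{\cal X}|$.
Pinsker's inequality and \eqref{eq:sl-div} give
\begin{align*}
\big(\Ex\|P_0-P_1\|_1^2\big)^{1/2}\le2\sqrt{(2\ln2)r'}.
\end{align*}
The Cauchy--Schwarz inequality, applied to \eqref{eq:sl-rate}, now yields
\eqref{eq:upper-general}.

\paragraph*{Preparation for the BSC}
Put $\rho:=1-2q$, $\chi:=(-1)^X$, $a_j:=\Ex[\chi|U_j]$, and
\begin{align*}
\lambda(a):=\ln\frac{1+\rho a}{1-\rho a}.
\end{align*}
With $\lambda_j:=\lambda(a_j)$, define
\begin{align*}
p_b:=P_b(X\oplus1),\qquad
\Lambda_j:=\ln\frac{Q_j(X)}{Q_j(X\oplus1)}=\chi\lambda_j.
\end{align*}
Note that $|\Lambda_j|\le\lambda(1)=L$. Let $c:=r'\ln2$, and let $d_e$ be the
binary divergence in nats. Then \eqref{eq:sl-div} and \eqref{eq:sl-rate} become
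$\Ex d_e(p_b\|q)\le c$ and
\begin{align} \label{eq:bsc-rate}
R'\ln2\le\tfrac12\Ex\big[(p_0-p_1)(\Lambda_1-\Lambda_0)\big]+c.
\end{align}

We need two moment bounds. The first is
\begin{align} \label{eq:second-moment}
\Ex(\Lambda_1-\Lambda_0)^2\le L^2.
\end{align}
For linear $\lambda$, this would be the known quadratic bound on the
disagreement of two posteriors (see \cite{ABST21}). To prove it for our
$\lambda$, use the identity
\begin{align*}
&(\lambda_1-\lambda_0)^2+(L\chi-\lambda_0-\lambda_1)^2\\
&\qquad=L^2+2\sum_{j=0,1}\lambda_j(\lambda_j-L\chi).
\end{align*}
The function $\lambda$ is odd, and it is increasing and convex on $[0,1]$.
Hence $\lambda(a)$ lies between $0$ and $La$, and
\begin{align*}
\Ex[\lambda_j(\lambda_j-L\chi)]=\Ex[\lambda_j(\lambda_j-La_j)]\le0.
\end{align*}
This proves \eqref{eq:second-moment}. The second bound follows by direct
computation and $\rho^2\le\rho$:
\begin{align} \label{eq:exp-moment}
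\Ex[e^{-\Lambda_j}|U_j]
=\frac{1+\rho^2a_j^2-2\rho a_j^2}{1-\rho^2a_j^2}\le1.
\end{align}

We also use the variational inequality
\begin{align} \label{eq:variational}
ps\le d_e(p\|q)+\ln(1-q+qe^s),
\end{align}
valid for $0\le p\le1$ and all real $s$.

\paragraph*{Proof of \eqref{eq:upper-dispersion}}
For $|s|<3$, Bernstein's bound on the moment generating function turns
\eqref{eq:variational} into
\begin{align*}
(p-q)s\le d_e(p\|q)+\frac{q(1-q)s^2}{2(1-|s|/3)}.
\end{align*}
Let $\xi:=(\Lambda_1-\Lambda_0)/L$. Then $|\xi|\le2$, and $\Ex\xi^2\le1$ by
\eqref{eq:second-moment}. For $u>0$, put $t:=1/(u+\frac23)$. Apply the last
display with $(p,s)=(p_0,t\xi)$ and with $(p,s)=(p_1,-t\xi)$. Adding the two
inequalities, taking expectations, and dividing by $2t$ gives
\begin{align*}
\tfrac12\Ex[(p_0-p_1)\xi]
&\le\frac ct+\frac{q(1-q)t}{2(1-2t/3)}\\
&=cu+\frac{2c}3+\frac{q(1-q)}{2u}.
\end{align*}
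The minimum over $u$ is $\sqrt{2q(1-q)c}+2c/3$. Substituting into
\eqref{eq:bsc-rate} and dividing by $\ln2$ yields
\eqref{eq:upper-dispersion}.

\paragraph*{Proof of \eqref{eq:upper-low-noise}}
Write $\Lambda_j=\Lambda_j^+-\Lambda_j^-$. Since $0\le\Lambda_j^+\le L$,
\begin{align*}
(p_0-p_1)(\Lambda_1-\Lambda_0)
\le L|p_0-p_1|+p_0\Lambda_0^-+p_1\Lambda_1^-.
\end{align*}
By \eqref{eq:variational}, \eqref{eq:exp-moment}, and the inequality
$e^{z^-}-1\le e^{-z}$,
\begin{align*}
\Ex[p_b\Lambda_b^-]\le c+q\,\Ex\big[e^{\Lambda_b^-}-1\big]\le c+q.
\end{align*}
With $\theta':=\frac12\Ex|p_0-p_1|$, \eqref{eq:bsc-rate} thus gives
\begin{align} \label{eq:theta-bound}
R'\ln2\le L\theta'+2c+q.
\end{align}

Let $q':=\frac12\Ex[p_0+p_1]$. By \eqref{eq:sl-marginal}, $|q'-q|\le4\delta$.
The variables $\max\{p_0,p_1\}$ and $\min\{p_0,p_1\}$ have means $q'+\theta'$
and $q'-\theta'$. Hence $\theta'\le q'$ and, by convexity,
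\begin{align*}
d(q'+\theta'\|q)+d(q'-\theta'\|q)\le2r'.
\end{align*}
Every limit point $\theta$ of $\theta'$ therefore satisfies $\theta\le q$ and
$J_q(\theta)\le r$. By \eqref{eq:J}, $q\varphi(\theta/q)\le r$, which means
$\theta\le q\tau(r/q)$. Now \eqref{eq:theta-bound} yields
\eqref{eq:upper-low-noise}. \qed

\subsection{Proof of Theorem \ref{theorem:square-root}}
\label{appendix:square-root}

By \eqref{eq:quantized} and \eqref{eq:tau}, every emulated GEC with a positive
gap gives
\begin{align} \label{eq:crude}
\COT(W,r)\ge\sigma\Gamma\min\Big\{\frac1N,\sqrt{\frac rN}\Big\}.
\end{align}

\paragraph*{Part 1}
The upper bound is \eqref{eq:upper-general}. For the lower bound, we use the
two-letter emulation of \cite{AhlCsi13}. Let $x,x'$ be the two inputs. Take
$\tilde X$ uniform on $\{(x,x'),(x',x)\}$, and let the erasure set be
$\{(y,y):y\in{\cal Y}\}$. Under either input, it has probability
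\begin{align*}
p=\sum_yW(y|x)W(y|x')\in(0,1).
\end{align*}
The two output distributions agree on the erasure set, so $H_1=1$. They are not
identical, so $H_0<1$. Thus $\Gamma>0$, and \eqref{eq:crude} applies.

\paragraph*{Part 2}
The upper limit is at most $1$ by \eqref{eq:upper-dispersion}. For a fixed
emulated GEC, \eqref{eq:quantized} shows that the lower limit is at least
$\sqrt\sigma\,\Gamma/\sqrt{NV(q)}$. Use
Proposition~\ref{proposition:threshold} with $t=-\frac34$, and let
$N\to\infty$. Then $\Pr(\zeta>t)=0.773\ldots$, so $\sqrt\sigma\to0.418\ldots$,
and $\Ex[\zeta-t\mid\zeta>t]=1.139\ldots$. The product of the last two numbers
exceeds $0.47$.

The statement for $q\downarrow0$ follows from Theorem~\ref{theorem:low-noise},
since $h(q)^2/(qV(q))\to1$.

\paragraph*{Part 3}
Let $g(q):=\min\{h(q),1-h(q)\}$. As $q\to\frac12$, both $g(q)$ and $V(q)$ are
of order $\rho^2$, where $\rho=1-2q$.

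For the upper bound, \eqref{eq:AC} suffices unless $\sqrt{V(q)r}\le g(q)$. In
that case
\begin{align*}
\Big(1+\frac{2L}3\Big)r\le\frac{(1+2L/3)g(q)}{V(q)}\sqrt{V(q)r}.
\end{align*}
The fraction is continuous in $q$ and stays bounded as $q\to0$ and as
$q\to\frac12$. Hence \eqref{eq:upper-dispersion} gives the claim.

For the lower bound, we distinguish three ranges of $q$. For $q$ below some
absolute constant $q_0$, we use \eqref{eq:lower-low-noise}. By \eqref{eq:tau}
and $h(q)^2/q\ge V(q)$,
\begin{align*}
h(q)\tau(r/q)\ge\min\{h(q),\sqrt{V(q)r}\}.
\end{align*}

For $q$ near $\frac12$, take $\tilde X$ uniform on the repetition code of
length $N=\lceil\rho^{-2}\rceil$. Let $\Sigma$ be the log-likelihood ratio of
the output in nats. The distribution of $|\Sigma|$ does not depend on the
input, so the erasure set $\{|\Sigma|\le2\}$ defines a GEC. Given the all-zero
input, the central limit theorem for triangular arrays shows that $\Sigma$
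converges, as $q\to\frac12$, to a Gaussian variable with mean $2$ and variance
$4$. The posterior entropy $h(1/(1+e^{|\Sigma|}))$ is a bounded, continuous,
strictly decreasing function of $|\Sigma|$. Hence $\sigma$ and $\Gamma$ have
positive limits. Since $1/N$ is of order $\rho^2$, \eqref{eq:crude} gives the
claim for $q$ above some absolute constant $q_1<\frac12$.

For $q_0\le q\le q_1$, use one parity check with $N=2$. Then $p=2q(1-q)$ and
$\Gamma=1-h(q^2/(1-p))$, so $\sigma\Gamma$ is bounded away from $0$. Since
$g(q)$ and $V(q)$ are bounded, \eqref{eq:crude} completes the proof. \qed

\end{document}
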